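# Vanishing Viscosity and the Selection of Optimal Controls for the Burgers Equation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the inverse design problem for the one-dimensional Burgers equation with small viscosity. Castro, Palacios and Zuazua [CaPa10] proved that viscous optimal controls accumulate only at inviscid optimal controls. In the presence of shocks the latter typically form an infinite-dimensional set, so this leaves open both the existence and the value of the limit. We show that the whole family converges to one explicit control, provided that the target is attainable, or is supported in the control interval and has one-sided limits everywhere. We also study viscous stationary points and the rate of convergence of the optimal cost.

Let us describe the problem. Fix $T,M>0$ and $K=[a,b]$, and set

$$\mathcal U_{ad}=\{f\in L^\infty(\mathbb R):\ \operatorname{supp}f\subset K,\ \|f\|_\infty\le M\}.$$

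For $\nu>0$, let $S_\nu f$ be the value at time $T$ of the solution of

$$\partial_tu+\partial_x(u^2/2)=\nu u_{xx},\qquad u(\cdot,0)=f.$$

Let $Sf$ be the value at time $T$ of the entropy solution for $\nu=0$. The profiles in $S(\mathcal U_{ad})$ are called *attainable*. Given a target $u^d\in L^2(\mathbb R)$, one minimizes over $\mathcal U_{ad}$ the functionals

$$J_\nu(f)=\|S_\nu f-u^d\|_2^2,\qquad J(f)=\|Sf-u^d\|_2^2 .$$

It is proved in [CaPa10, Theorems 1, 2 and (7.8)] that minimizers exist and that, for data in $\mathcal U_{ad}$,

$$\nu_n\to0,\quad f_n\rightharpoonup f\ \text{ in }L^2\quad\Longrightarrow\quad J_{\nu_n}(f_n)\to J(f).\tag{1.1}$$

Consequently, weak accumulation points of minimizers of $J_\nu$ minimize $J$. The case of local minimizers is left open in Remark 2 of that work.

The inviscid problem has since been analyzed in detail. The data leading to a given profile are described in [CoPe20], [EsZu20] and [LiZu22], and least-squares minimizers for unattainable targets in [LiZu23]. Under pointwise bounds, Colombo and Perrollaz [CoPe24, Theorem 2.9] identify two extreme data. The one with the smallest primitive is obtained by solving the equation backward in time. The other has the largest primitive. For the viscous equation, see [AlPo16] for a numerical study, and [Co12] for a uniqueness result at fixed viscosity with a different, regularized functional. To our knowledge, it has not been determined which inviscid minimizer is the limit of the viscous ones.

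Our standing hypothesis is the following.

**(H)** *The target $u^d\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$ has a left and a right limit at every point.*

It holds for all targets in $L^2\cap BV$, and it allows infinitely many shocks. We prove four results.

1. *Selection.* If $u^d$ is attainable, or satisfies (H) and is supported in $K$, the minimizers of $J_\nu$ converge weakly to the minimizer of $J$ with the largest primitive (Theorem 2). This follows from a description of limits of stationary points near shocks (Theorem 1).
2. *Stationary points.* If $u^d$ is both attainable and supported in $K$, all stationary points of $J_\nu$ converge weakly to that same global minimizer (Theorem 3).
3. *Local minimizers.* There is a smooth target, not supported in $K$, for which local minimizers of $J_\nu$ converge strongly to a control that is not a local minimizer of $J$ (Theorem 4). Thus the theorem of [CaPa10] does not extend to local minimizers in general.
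4. *Rate.* If $u^d\in BV$ has compact support and $K$, $M$ are large enough, then $0\le\min J_\nu-\min J\le C\nu$ for small $\nu$. The order $\nu$ is exact if, in addition, $u^d$ is discontinuous or unattainable (Theorem 5).

For example, take $T=1$, $K=[-2,2]$, $M\ge1$ and $u^d=(x-\operatorname{sign}x)\mathbf 1_{(-1,1)}$. The backward solution gives the minimizer $-x\mathbf 1_{(-1,1)}$. However, every family of viscous stationary points converges to $-M\operatorname{sign}(x)\mathbf 1_{(-1,1)}$.

Concerning the rate, recall that for a fixed datum the primitives of $S_\nu f$ and $Sf$ differ by $O(\nu|\log\nu|)$, and that the logarithm is needed in general ([QiSp24], [ChDa25]). We avoid it by constructing a control adapted to $\nu$.

The selection is decided by terms that are exponentially small in $1/\nu$. We therefore work with the optimality condition. Inside a shock layer, the derivative of the adjoint state is a positive, possibly very small weight times a function with a strictly concave limit. This limits the number of switches of the control. Counting sign changes in this way is in the spirit of the variation diminishing property of exponential kernels [Ka68].

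The paper is divided as follows. Section 2 collects representation formulas. Section 3 analyzes the adjoint state for small viscosity. Section 4 proves the selection result. Section 5 deals with stationary points and local minimizers, and Section 6 with the rate.

## 2 Representation of the States

In this section we recall the formulas of Hopf [Ho50] and Lax [La57] and define the control that will be selected. The change $u(x,t)\mapsto Tu(x,Tt)$ reduces the problem to $T=1$. *We assume $T=1$ from now on*, and we write $\varepsilon=2\nu$. Left and right are exchanged by the symmetry $u(x,t)\mapsto-u(-x,t)$.

### 2.1 The Inviscid Equation

For $f\in\mathcal U_{ad}$, put

$$V(y)=\frac{y^2}2+\int_{-\infty}^yf,\qquad \Phi(x)=\max_y\,(xy-V(y)),\qquad W_x(y)=V(y)-xy+\Phi(x)\ge0 .$$

Then $\Phi$ is convex and $w=Sf=x-\Phi'$. The smallest and largest elements of $Z_x=\{W_x=0\}$ are $y_-(x)$ and $y_+(x)$, where

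$$y_\pm(x)=\Phi'(x\pm)=x-w(x\pm).$$

The intervals $\partial\Phi(x)=[y_-(x),y_+(x)]$ cover $\mathbb R$. We have

$$W_x'(y)=y-x+f(y),\tag{2.1}$$

and the points of $Z_x$ minimize $W_x$. Hence

$$y\in Z_x\ \Longrightarrow\ |y-x|\le M,\qquad\qquad y\in Z_x\setminus K\ \Longrightarrow\ y=x.\tag{2.2}$$

If $w$ has a shock at $x$, we call $I=(y_-(x),y_+(x))$ its *base*. Different bases are disjoint.

**Definition 1.** *The datum $f$ is saturated on a base $I$ if, for some $\gamma\in\bar I$,*

$$f(y)=M\operatorname{sign}(\gamma-y)\quad\text{a.e. in }I\cap K .$$

We also introduce the closed convex set

$$\mathcal C=\{w\in L^2(\mathbb R):\ \operatorname{supp}w\subset K,\ \|w\|_\infty\le M,\ w'\le1\text{ in }\mathcal D'(\mathbb R)\}.$$

Apart from the constraint on the support, the next lemma is contained in [CoPe24] and [LiZu23].

**Lemma 1.** *(i) For each attainable $w$ there is exactly one $f^\sharp[w]\in\mathcal U_{ad}$ that has state $w$ and is saturated on every base. It has the largest primitive among the admissible data with state $w$.*

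*(ii) The attainable profiles supported in $K$ are the elements of $\mathcal C$. If $\operatorname{supp}u^d\subset K$, then $f$ minimizes $J$ if and only if $Sf$ is the $L^2$-projection of $u^d$ onto $\mathcal C$.*

*Proof.* (i) The profile $w$ determines $\Phi$, because $\Phi=x^2/2$ near $-\infty$. A point outside all bases is of the form $y=y_\pm(x)$, and there $V(y)=xy-\Phi(x)$. Thus $w$ determines $V$ outside the bases, and hence the integral of $f$ over each base. A saturated function is determined by its integral, which gives uniqueness.

Now take any $f$ with $Sf=w$, and replace it on each base by the saturated function with the same integral. This does not decrease $V$ on the bases and does not change it elsewhere. So $\Phi$ is unchanged.

(ii) If $w\in\mathcal C$, then $\Phi=x^2/2-\int_{-\infty}^xw$ is convex. Let $V$ be its Legendre transform. Since $V'$ is the generalized inverse of $x-w(x)$, the function $f=V'-y$ is admissible, and $Sf=w$.

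Conversely, let $w$ be attainable. By (2.2), $|w|\le M$ and $y_\pm(x)\in K$ for $x\in K$. Therefore $x-w\mathbf 1_K$ is nondecreasing, and $w\mathbf 1_K\in\mathcal C$. If $\operatorname{supp}u^d\subset K$, the last assertion follows from

$$\|w-u^d\|_2^2=\|w\mathbf 1_K-u^d\|_2^2+\|w\|_{L^2(\mathbb R\setminus K)}^2 .\qquad\square$$

*Remark 1.* The datum $f^\sharp[w]$ is explicit. Outside the bases it equals $w(x)$ at almost every point $y=x-w(x)$. If a shock at $x$, with traces $w_\pm$, has its base in $K$, then integrating (2.1) gives the switching point

$$\gamma=x-\frac{w_-+w_+}2+\frac{w_-^2-w_+^2}{4M}.$$

### 2.2 The Viscous Equation

With the same $V$, define

$$\Phi_\varepsilon(x)=\varepsilon\log\int_{\mathbb R}e^{(xy-V(y))/\varepsilon}dy,\qquad \rho_x(y)=e^{(xy-V(y)-\Phi_\varepsilon(x))/\varepsilon}.$$

The Cole–Hopf formula reads $S_\nu f=x-\Phi_\varepsilon'$. The probability density $\rho_x$ has mean $\Phi_\varepsilon'(x)$ and variance $v=\varepsilon\Phi_\varepsilon''(x)$.

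We integrate the identity $\varepsilon\partial_y\rho_x=(x-y-f)\rho_x$ against $1$ and against $y-\Phi_\varepsilon'(x)$. The first integration gives $S_\nu f(x)=\int f\rho_x$. The second gives, as in the Cramér–Rao inequality, $|v-\varepsilon|\le M\sqrt v$. The oscillation of $V-y^2/2$ is at most $M|K|$. It follows that, for $\varepsilon\le1$,

$$|S_\nu f(x)|\le M\min\Big\{1,\ e^{(M|K|-\operatorname{dist}(x,K)^2/2)/\varepsilon}\Big\},\qquad c\varepsilon\le1-(S_\nu f)'\le\frac C\varepsilon,\tag{2.3}$$

where $c,C>0$ depend only on $M$.

## 3 Sensitivity Analysis for Small Viscosity

In this section we compute the gradient of $J_\nu$ and describe it at the scale of a viscous shock. We assume (H), take $u^d$ right continuous, and set $m(x)=x-u^d(x)$.

### 3.1 The Adjoint State

Let $Q(x,y)=\int_y^\infty\rho_x$. The quantity $\varepsilon\partial_xQ$ is the covariance under $\rho_x$ of the identity function and $\mathbf 1_{(y,\infty)}$, so it is positive. Thus $Q(\cdot,y)$ increases from $0$ to $1$. For $0<t<1$ we define $X(y,t)$ by $Q(X(y,t),y)=t$.

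**Proposition 1.** *Let $r=S_\nu f-u^d=m-\Phi_\varepsilon'$. The derivative of $J_\nu$ at $f$ in a bounded direction $h$ supported in $K$ is $2\int ph$, where*

$$p(y)=\int_{\mathbb R}r(x)\,\partial_xQ(x,y)\,dx=\int_0^1r(X(y,t))\,dt.\tag{3.1}$$

*The map $f\mapsto p$ is continuous from $\mathcal U_{ad}$, with the $L^1$ norm, to $C^1(K)$, and*

$$p'(y)=-\int_{\mathbb R}r(x)\,\partial_x\rho_x(y)\,dx.\tag{3.2}$$

*Proof.* The variation of $V$ is $\int_{-\infty}^yh$. Hence that of $\Phi_\varepsilon(x)$ is $-\int h(y)Q(x,y)\,dy$, and that of $S_\nu f(x)$ is $\int h(y)\partial_xQ(x,y)\,dy$. For fixed $\varepsilon$ and bounded $y$, the functions $\partial_xQ$ and $\partial_x\rho_x$ have Gaussian decay in $x$, uniformly in $f$, and depend continuously on $f\in L^1$. The assertions follow from dominated convergence and Fubini's theorem. $\square$

The function $p$ is the adjoint state of [CaPa10, (7.26)] at time zero. We call $f$ a *stationary point* of $J_\nu$ if $\int p(\tilde f-f)\ge0$ for all $\tilde f\in\mathcal U_{ad}$. Equivalently,

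$$f=-M\operatorname{sign}p\quad\text{a.e. in }K\cap\{p\ne0\}.\tag{3.3}$$

Since $\mathcal U_{ad}$ is convex, local minimizers for any $L^q$ norm are stationary.

### 3.2 Layers

Let $\varepsilon_n=2\nu_n\to0$ and $f_n\rightharpoonup f$ in $\mathcal U_{ad}$. An index $n$ refers to the viscous problem with datum $f_n$. The symbols $V,\Phi,W_x,Z_x,y_\pm$ refer to the inviscid problem with datum $f$. The residuals $r_n$ are uniformly bounded.

We have $V_n\to V$ uniformly, so $\Phi_n\to\Phi$ locally uniformly by Laplace's method. If $x_n\to x_0$, then

$$\rho^n_{x_n}=e^{-W^n/\varepsilon_n},\qquad W^n\to W_{x_0}\ \text{locally uniformly},\qquad W^n(y)\ge y^2/4-C.\tag{3.4}$$

Every subsequence of $\rho^n_{x_n}dy$ therefore has a further subsequence converging to a probability measure $\mu$ supported in $Z_{x_0}$. The integrals of $y^je^{sy}$ also converge, locally uniformly in $s$. We call any such $\mu$ a *layer along $(x_n)$*.

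**Lemma 2.** *Suppose that $x_0$ is the only point with $y\in\partial\Phi(x_0)$. Let $0<t<1$ and $x_n=X_n(y,t)$. Then $x_n\to x_0$, and every layer along $(x_n)$ satisfies*

$$\mu((-\infty,y])\ge1-t,\qquad\mu([y,\infty))\ge t.$$

*In particular, all limit points of $\Phi_n'(x_n)$ lie between $ty+(1-t)y_-(x_0)$ and $(1-t)y+ty_+(x_0)$.*

*Proof.* For $x>x_0$ we have $Z_x\subset(y,\infty)$, so $Q_n(x,y)\to1$. Likewise $Q_n(x,y)\to0$ for $x<x_0$. Hence $x_n\to x_0$. The two inequalities follow from $Q_n(x_n,y)=t$, because the half-lines are closed. Finally, $\Phi_n'(x_n)$ converges along the subsequence to the mean of $\mu$. $\square$

The hypothesis holds for every $y$ in the base of a shock at $x_0$. To pass to the limit in (3.2) we use an elementary fact.

**Lemma 3.** *Let $k_n\in C^1(\mathbb R)$ be positive, log-concave and vanishing at infinity. Suppose that $k_n\to k$ in $C^1_{loc}(\Omega)$, where $\Omega$ is an open interval, $k>0$, and $k$ tends to zero at both ends of $\Omega$. If $\phi_n$ is bounded in $L^\infty(\mathbb R)$ and $\phi_n\to\phi$ a.e. in $\Omega$, then $\int_{\mathbb R}\phi_nk_n'\to\int_\Omega\phi k'$.*

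*Proof.* For $A<B$ close to the ends of $\Omega$ we have $k'(A)>0>k'(B)$. The same holds for $k_n$ when $n$ is large. By log-concavity, the integral of $|k_n'|$ outside $[A,B]$ is then $k_n(A)+k_n(B)$. Its limit $k(A)+k(B)$ is arbitrarily small. On $[A,B]$ dominated convergence applies. $\square$

The next result is the main tool of the paper.

**Proposition 2.** *Suppose that $x_n\to x_0$, $(x_0-x_n)/\varepsilon_n\to\tau\in[-\infty,\infty]$ and $\rho^n_{x_n}dy\to\mu$. Assume that the convex hull $[z_-,z_+]$ of $\operatorname{supp}\mu$ is not a point. Put*

$$m_\pm=m(x_0\pm),\qquad L(s)=\log\int e^{sz}d\mu(z),\qquad k(s,y)=e^{sy-L(s)},$$

*with the convention $k(\pm\infty,y)=0$, and define on $[z_-,z_+]$*

$$g(y)=(m_+-m_-)\,k(\tau,y)-\int_{\mathbb R}k(s,y)L''(s)\,ds .$$

*(i) We have $p_n'=g_n\,\rho^n_{x_n}$, where $g_n\to g$ locally uniformly in $(z_-,z_+)$.*

*(ii) If $\tau=\pm\infty$, then $g<0$.*

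*(iii) If $\tau=0$, then $g:[z_-,z_+]\to[-\infty,\infty)$ is continuous. There are $z_-\le\alpha\le\beta\le z_+$ such that $g>0$ in $(\alpha,\beta)$ and $g<0$ outside $[\alpha,\beta]$. For every $y\in(z_-,z_+)$ that is not an atom of $\mu$,*

$$\lim_np_n(y)=m_+-z_+-\int_{(y,z_+]}g\,d\mu=m_--z_-+\int_{[z_-,y)}g\,d\mu.\tag{3.5}$$

*Proof.* Let $L_n(s)=\log\int e^{sz}\rho^n_{x_n}(z)\,dz$ and $k_n(s,y)=e^{sy-L_n(s)}$. Then $L_n\to L$ in $C^1_{loc}$, and

$$\rho^n_{x_n+\varepsilon_ns}(y)=k_n(s,y)\rho^n_{x_n}(y),\qquad\Phi_n'(x_n+\varepsilon_ns)=L_n'(s).$$

Also $L''>0$ and $L'(\pm\infty)=z_\pm$. By (H), $\phi_n(s)=r_n(x_n+\varepsilon_ns)$ converges for $s\ne\tau$ to the $BV$ function

$$\phi(s)=m_-\mathbf 1_{\{s<\tau\}}+m_+\mathbf 1_{\{s>\tau\}}-L'(s).$$

By (3.2), $p_n'=g_n\rho^n_{x_n}$ with $g_n(y)=-\int\phi_n\,\partial_sk_n(s,y)\,ds$. If $y_n\to y\in(z_-,z_+)$, Lemma 3 applies to $k_n(\cdot,y_n)$ with $\Omega=\mathbb R$. It gives

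$$g_n(y_n)\to-\int\phi\,\partial_sk\,ds=\int k(s,y)\,d\phi(s)=g(y).$$

This proves (i), and (ii) is immediate.

Let $\tau=0$. Since $k(0,y)=1$, the first term of $g$ is constant. Since $k(s,\cdot)$ is strictly convex for $s\ne0$, the function $g$ is strictly concave in $(z_-,z_+)$. Monotone convergence on each half-line in $s$ gives continuity at the endpoints. We take $[\alpha,\beta]=\{g\ge0\}$ if this set is nonempty, and any $\alpha=\beta$ otherwise.

Finally, if $y\in(z_-,z_+)$ is not an atom, then

$$q_n(s)=Q_n(x_n+\varepsilon_ns,y)\ \longrightarrow\ q(s)=\int_{(y,z_+]}k(s,z)\,d\mu(z),$$

and the derivatives converge too. Both $q_n$ and $q$ increase from $0$ to $1$, so $q_n'\to q'$ in $L^1$ by Scheffé's lemma. Therefore

$$p_n(y)\to\int\phi\,q'\,ds=\phi(+\infty)-\int q\,d\phi=\phi(-\infty)+\int(1-q)\,d\phi .$$

Fubini's theorem applies because $\int k(s,z)\,d\mu(z)=1$ and $d\phi$ is finite. It yields (3.5). $\square$

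## 4 Vanishing Viscosity and Selection

We now identify the limit. We first describe what stationarity imposes at a single shock.

**Theorem 1.** *Assume (H). Let $f_n$ be stationary points of $J_{\nu_n}$, with $\nu_n\to0$ and $f_n\rightharpoonup f$. Let $x_0$ be a shock of $w=Sf$, with base $I$.*

*(a) If $I\subset K$, then $f$ is saturated on $I$ and*

$$u^d(x_0+)\le w(x_0+)<w(x_0-)\le u^d(x_0-).\tag{4.1}$$

*(b) If (4.1) holds, then $f$ is saturated on $I$, whether or not $I\subset K$.*

*(c) If $\operatorname{supp}u^d\subset K$, then $I\subset K$.*

*Proof.* Write $I=(y_-,y_+)$ and $W=W_{x_0}$. Condition (4.1) means that $m_-\le y_-$ and $y_+\le m_+$.

Condition (3.3) and weak convergence give two rules. They may be applied along any subsequence.

**(R1)** If, for a.e. $y$ in a measurable set $E\subset K$, we have $p_n(y)>0$ for all large $n$, then $f=-M$ a.e. in $E$. With the opposite sign, $f=M$.

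**(R2)** Let $E\subset K$ be an open interval. Suppose that, on each compact subinterval, $p_n'>0$ for all large $n$. Then $f=M\operatorname{sign}(\gamma-y)$ in $E$ for some $\gamma\in\bar E$. With the opposite sign, $f=M\operatorname{sign}(y-\gamma)$.

Indeed, in (R1) the $f_n$ converge a.e. in $E$. In (R2) the $f_n$ have the stated form on each compact subinterval, and this form is preserved in the limit.

After extracting a subsequence, we assume that $\rho^n_{x_0}dy\to\mu$. Let $[z_-,z_+]\subset[y_-,y_+]$ be the convex hull of $\operatorname{supp}\mu$. When $z_-<z_+$, we take $g,\alpha,\beta$ from Proposition 2 with $x_n=x_0$.

*Proof of (a).* We start with an observation:

$$f\text{ cannot be nondecreasing between two distinct zeros of }W.\tag{4.2}$$

Otherwise, by (2.1), $W$ would be strictly convex between them, and hence negative.

*Step 1. If $x_n\to x_0$ and $(x_n-x_0)/\varepsilon_n\to\pm\infty$, every layer along $(x_n)$ is a Dirac mass.* If not, Proposition 2 (i), (ii) and (R2) show that $f$ is nondecreasing between the extreme points of the support of that layer. These points are zeros of $W$, which contradicts (4.2).

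*Step 2. We have $z_\pm=y_\pm$.* Suppose that $z_+<y_+$, and let $y\in(z_+,y_+)$. For each fixed $s$ we have $Q_n(x_0+\varepsilon_ns,y)\to0$. Hence

$$(X_n(y,t)-x_0)/\varepsilon_n\to+\infty\qquad(0<t<1).$$

By Step 1 and Lemma 2, the only layer along $X_n(y,t)$ is $\delta_y$. Thus $r_n(X_n(y,t))\to m_+-y$, and (3.1) gives $p_n(y)\to m_+-y$. By (R1), $f=M\operatorname{sign}(y-m_+)$ in $(z_+,y_+)$. This contradicts (4.2). The left end is symmetric.

*Step 3. The datum is saturated.* We apply (R2) on $(y_-,\alpha)$, $(\alpha,\beta)$ and $(\beta,y_+)$. It follows that $I$ splits into four consecutive intervals, possibly empty, on which $f$ takes the values

$$-M,\quad M,\quad-M,\quad M.$$

By (2.2), $|y-x_0|<M$ in $I$, so $W'$ has the sign of $f$ there. Since $W\ge0$ and $W(y_\pm)=0$, we must have $f=M$ near $y_-$ and $f=-M$ near $y_+$. Therefore $f=M\operatorname{sign}(\gamma-y)$ in $I$, with $\gamma\in I$.

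In particular, $W$ increases strictly on $[y_-,\gamma]$ and decreases strictly on $[\gamma,y_+]$. Its only zeros are $y_\pm$. By Step 2, $\mu=\mu_-\delta_{y_-}+\mu_+\delta_{y_+}$ with $\mu_\pm>0$. The limit (3.5) is then constant in $I$. This constant is zero by (R1), because $f$ takes both signs. Hence

$$m_+-y_+=\mu_+\,g(y_+),\qquad y_--m_-=\mu_-\,g(y_-).\tag{4.3}$$

*Step 4. We have $g(y_\pm)\ge0$.* Suppose that $g(y_+)<0$, and choose $y_1\in(\gamma,y_+)$ with $g<0$ on $[y_1,y_+]$. There are points $\gamma_n\to\gamma$ with $p_n(\gamma_n)\le0$ for large $n$. Otherwise $p_n$ would be positive in a fixed neighborhood of $\gamma$ along a subsequence, and (R1) would give $f=-M$ there.

Let $y_1<y_2<y<y_+$. We integrate $p_n'=g_ne^{-W^n/\varepsilon_n}$ from $\gamma_n$ to $y$. For large $n$ we have $W\ge W(y_1)$ on $[\gamma_n,y_1]$, while $g_n$ is negative and bounded away from zero on $[y_1,y]$. Moreover, $W\le W(y_2)$ on $[y_2,y]$. By (3.4),

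$$p_n(y)\le Ce^{-(W(y_1)-o(1))/\varepsilon_n}-C^{-1}e^{-(W(y_2)+o(1))/\varepsilon_n}.$$

Since $W(y_2)<W(y_1)$, this is negative for large $n$. By (R1), $f=M$ in $(y_1,y_+)$, which contradicts Step 3. Symmetrically, $g(y_-)\ge0$. Now (4.3) gives (4.1).

*Proof of (b).* Let $y\in(z_+,y_+)$. Then $Q_n(x_0,y)\to0$, so $X_n(y,t)>x_0$ for each $t$ and large $n$. By Lemma 2, (3.1) and Fatou's lemma,

$$\liminf_np_n(y)\ge m_+-\frac{y+y_+}2>0.\tag{4.4}$$

Thus $f=-M$ in $(z_+,y_+)\cap K$. Symmetrically, $f=M$ in $(y_-,z_-)\cap K$. If $z_-=z_+$, this finishes the proof.

Otherwise, let $y\in(\beta,z_+)$ not be an atom. We have $m_+\ge z_+$ and $g<0$ on $(y,z_+]$, a set of positive $\mu$-measure. So the limit (3.5) is positive, and $f=-M$ in $(\beta,z_+)\cap K$. Symmetrically, $f=M$ in $(z_-,\alpha)\cap K$. In $(\alpha,\beta)\cap K$, rule (R2) gives $f=M\operatorname{sign}(\gamma-y)$. Hence $f$ is saturated on $I$.

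*Proof of (c).* By symmetry it suffices to exclude $y_+>b$. In that case (2.2) gives $x_0=y_+>b$, so $m(x)=x$ near $x_0$. Since $m$ is continuous at $x_0$, the argument for (4.4) applies to every $y\in I$, with $m_+=y_+$. Therefore $f\le0$ in $I$. Then $W'=y-x_0+f<0$ in $I$, which contradicts $W(y_-)=W(y_+)$. $\square$

We can now state the main result.

**Theorem 2.** *Assume that either*

*(i) $u^d$ satisfies (H) and is supported in $K$, or*

*(ii) $u^d$ is attainable.*

*Let $w^*$ be the projection of $u^d$ onto $\mathcal C$ in case (i), and $w^*=u^d$ in case (ii). Then, for any choice of minimizers $f_\nu$ of $J_\nu$,*

$$f_\nu\rightharpoonup f^\sharp[w^*]\quad\text{in }L^2(\mathbb R),\qquad\text{as }\nu\to0.$$

*The convergence is strong in $L^2$ on the union of the bases of $w^*$.*

*Proof.* Let $f$ be a weak accumulation point. By (1.1) it minimizes $J$. Hence $Sf=w^*$, using Lemma 1 (ii) in case (i).

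In case (i), parts (c) and (a) of Theorem 1 show that $f$ is saturated on every base. In case (ii), $u^d$ is a compactly supported $BV$ function, so (H) holds. Moreover (4.1) holds at each shock, and part (b) gives the same conclusion. Thus $f=f^\sharp[w^*]$, and the whole family converges by weak compactness of $\mathcal U_{ad}$.

On the intersection of $K$ with the bases we have $|f|=M$, so $|f_\nu-f|^2\le2f(f-f_\nu)$. This gives the strong convergence. $\square$

*Remark 2.* Weak convergence cannot be improved in general. By (3.2), $e^{V/\varepsilon}p'$ is an entire function, namely a rescaled Laplace transform of the distribution $e^{-\Phi_\varepsilon/\varepsilon}r'$. It vanishes identically only if $r\in L^2$ is constant, that is, $r=0$. This is impossible for a nonzero compactly supported target, because $S_\nu f$ is analytic. For such targets $p$ has finitely many zeros in $K$, and $|f_\nu|=M$ a.e. in $K$. So the convergence in Theorem 2 is strong on all of $K$ only when $|f^\sharp[w^*]|=M$ a.e. in $K$.

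*Remark 3.* For a general target satisfying (H), Theorem 1 determines each accumulation point from its state, except possibly on the bases not contained in $K$. There are at most two of these. Indeed, by (4.2) every base meets $K$, so such a base contains $a$ or $b$. We do not identify the limit on these bases when (4.1) fails, and we do not treat targets without one-sided limits.

## 5 Stationary Points and Local Minimizers

Descent methods can be expected to find only stationary points. In this section we show that this suffices for one class of targets, and that some restriction on the target is necessary.

### 5.1 Convergence of All Stationary Points

**Theorem 3.** *Assume (H) and $\operatorname{supp}u^d\subset K$. Let $f$ be a weak accumulation point, as $\nu\to0$, of stationary points of $J_\nu$. Then $f=f^\sharp[Sf]$ and*

$$\|Sf-v\|_\infty\le\|u^d-v\|_\infty\qquad\text{for every }v\in\mathcal C.\tag{5.1}$$

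*In particular, if $u^d$ is also attainable, every family of stationary points converges weakly to the global minimizer $f^\sharp[u^d]$, and its cost tends to zero.*

*Proof.* By Theorem 1, all bases lie in $K$ and $f$ is saturated on them. Put $\delta=\|u^d-v\|_\infty$ and $\psi=x-v$. The function $\psi$ is nondecreasing, $|\psi-x|\le M$ and $|m-\psi|\le\delta$.

For all but countably many $y$ there is a unique $x=x(y)$ with $y\in\partial\Phi(x)$. We claim that

$$\psi(x(y)-)-\delta\le y\le\psi(x(y)+)+\delta\qquad\text{for a.e. }y.\tag{5.2}$$

If $y$ lies in a base, this follows from (4.1). If $y\notin K$, then $y\in Z_x$, so $x=y=\psi(x)$ by (2.2).

Consider the remaining points $y\in K$. Each equals $y_-(x)$ or $y_+(x)$. Discarding a null set, we may assume that $Sf$ and $u^d$ are continuous at $x$ and that $y$ is a Lebesgue point of $f$. Then (2.1) gives $f(y)=x-y$, while Lemma 2 and (3.1) give $p_n(y)\to m(x)-y$. If $y>\psi(x+)+\delta$, this limit is negative. For almost every such $y$, rule (R1) yields $f(y)=M$. But then $y=x-M\le\psi(x+)$, a contradiction. The other inequality is symmetric, and (5.2) follows.

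Let $x_1$ be a continuity point of $\Phi'$ and $\psi$, and suppose that $\Phi'(x_1)>\psi(x_1)+\delta$. Almost every $y$ between these two numbers satisfies $x(y)\le x_1$. Hence $\psi(x(y)+)+\delta<y$, contrary to (5.2). The opposite deviation is excluded in the same way. This proves (5.1).

If $u^d$ is attainable, we take $v=u^d\in\mathcal C$ and use (1.1). $\square$

### 5.2 A Counterexample

**Theorem 4.** *Let $T=M=1$ and $K=[-2,2]$. Let $u^d\in C_c^\infty(\mathbb R)$ satisfy*

$$u^d(x)=x^3+\tfrac49x\qquad\text{for }|x|\le3.$$

*For all small $\nu$, the functional $J_\nu$ has a local minimizer $f_\nu$ in $\mathcal U_{ad}$ such that $f_\nu\to\operatorname{sign}(y)\mathbf 1_K$ strongly. This limit is not a local minimizer of $J$. Here the topology is that of $L^1$, or equivalently on $\mathcal U_{ad}$ that of $L^2$.*

*Proof.* Put $P(x)=x^3-\frac59x$. For $|\sigma|\le1/4$, let $\chi_\sigma=\operatorname{sign}(y-\sigma)\mathbf 1_K$. If $\Pi$ denotes the projection onto $[-1,1]$, then

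$$S\chi_\sigma(x)=\Pi(x-\sigma)\mathbf 1_{\{|x|<5/2\}}.$$

In particular, $S\chi_0-u^d=-P$ in $(-1,1)$.

*Step 1. The datum $\chi_0$ is not a local minimizer of $J$.* Reverse the sign of $\chi_0$ in $(-\eta,\eta)$, with $\eta>0$ small. The new state is odd. It equals $\Pi(x-\eta)$ for $0<x<5/2$ and vanishes for $x>5/2$. The cost therefore changes by

$$4\eta\int_0^1P+O(\eta^2)=-\frac\eta9+O(\eta^2).$$

*Step 2. Choice of $f_\nu$.* We have

$$\frac d{d\sigma}J(\chi_\sigma)=2\int_{\sigma-1}^{\sigma+1}u^d,$$

which has the sign of $\sigma$. Let $\sigma_\nu$ minimize $J_\nu(\chi_\sigma)$ over $|\sigma|\le1/4$. By (1.1), $\sigma_\nu\to0$. Set $f_\nu=\chi_{\sigma_\nu}$, and let $p_\nu$ be its adjoint state. By Proposition 1, the derivative of $J_\nu(\chi_\sigma)$ at $\sigma_\nu$ is $-4p_\nu(\sigma_\nu)$. Thus $p_\nu(\sigma_\nu)=0$ for small $\nu$.

*Step 3. For small $\nu$,*

$$p_\nu'(\sigma_\nu)<0,\qquad(y-\sigma_\nu)\,p_\nu(y)<0\quad\text{in }K\setminus\{\sigma_\nu\}.\tag{5.3}$$

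For the datum $f_\nu$, set

$$E_\nu(x,\eta)=x\eta-\frac{V(\sigma_\nu+\varepsilon\eta)-V(\sigma_\nu)}\varepsilon .$$

We have $V'\ge\sigma_\nu+1$ to the right of $\sigma_\nu$, and $V'\le\sigma_\nu-1$ to the left. So $E_\nu\le(x-\sigma_\nu)\eta-|\eta|$. Also $E_\nu\to x\eta-|\eta|$ locally uniformly. By dominated convergence,

$$\varepsilon\rho_x(\sigma_\nu+\varepsilon\eta)=\frac{e^{E_\nu(x,\eta)}}{\int e^{E_\nu(x,\zeta)}d\zeta}\ \longrightarrow\ \frac{1-x^2}2\,e^{x\eta-|\eta|}.\tag{5.4}$$

This convergence, and that of the $x$-derivatives, is locally uniform in $(-1,1)\times\mathbb R$. The residuals converge to $-P$ in $(-1,1)$. Lemma 3 with $\Omega=(-1,1)$, formula (3.2) and an integration by parts give

$$\varepsilon p_\nu'(\sigma_\nu+\varepsilon\eta)\ \longrightarrow\ -e^{-|\eta|}\int_0^1\big(3x^2-\tfrac59\big)(1-x^2)\cosh(x\eta)\,dx,$$

locally uniformly in $\eta$. Let $x_*$ be the positive zero of $3x^2-\frac59$. Since $\cosh(x\eta)$ is nondecreasing for $x\ge0$, the integral is at least

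$$\cosh(x_*\eta)\int_0^1\big(3x^2-\tfrac59\big)(1-x^2)\,dx=\tfrac4{135}\cosh(x_*\eta)>0 .$$

This proves (5.3) in $|y-\sigma_\nu|\le A\varepsilon$, for any fixed $A$ and small $\nu$.

Next, let $y_\nu\in K$ satisfy $(y_\nu-\sigma_\nu)/\varepsilon\to+\infty$ along a sequence. By (5.4), $Q(x,y_\nu)\to0$ for $|x|<1$. Also $Q(3,y_\nu)\to1$, since $Z_3=\{3\}$ for the datum $\chi_0$. Hence the limit points of $X(y_\nu,t)$ lie in $[1,3]$. The residual is at most $1-u^d$, so (3.1) gives

$$\limsup p_\nu(y_\nu)\le1-\tfrac{13}9<0 .$$

The left side is symmetric. Any sequence of points violating (5.3) would have a subsequence in one of these regimes, so (5.3) holds.

*Step 4. Local minimality.* Fix a small $\nu$. Given $f\in\mathcal U_{ad}$ close to $f_\nu$ in $L^1$, choose $\sigma$ with $\int\chi_\sigma=\int f$. Then $\sigma$ is close to $\sigma_\nu$. Let $\tilde p$ be the average of the adjoint states along the segment from $\chi_\sigma$ to $f$. By Proposition 1, $\tilde p$ is close to $p_\nu$ in $C^1(K)$. Thus (5.3) implies

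$$(y-\sigma)(\tilde p(y)-\tilde p(\sigma))\le0\quad\text{in }K.$$

We also have $(y-\sigma)(f-\chi_\sigma)\le0$. Therefore

$$J_\nu(f)-J_\nu(\chi_\sigma)=2\int_K(\tilde p(y)-\tilde p(\sigma))(f-\chi_\sigma)\,dy\ge0 .$$

Since $J_\nu(\chi_\sigma)\ge J_\nu(f_\nu)$, the proof is complete. $\square$

## 6 The Rate of Convergence

In this section we determine the order of the error when the constraints are inactive on the optimal state. Let

$$\mathcal O=\{v\in L^2(\mathbb R):v'\le1\}.$$

This closed convex set contains all viscous and inviscid states.

**Theorem 5.** *Let $u^d\in L^2(\mathbb R)\cap BV(\mathbb R)$, and let $w^*$ be its projection onto $\mathcal O$. Assume that*

$$\|w^*\|_\infty<M,\qquad\operatorname{supp}w^*\subset(a,b).\tag{6.1}$$

*Then, for small $\nu$ and every minimizer $f_\nu$ of $J_\nu$,*

$$\|S_\nu f_\nu-w^*\|_2^2\ \le\ \min J_\nu-\min J\ \le\ C\nu.\tag{6.2}$$

*If $w^*$ has a shock, the first quantity is at least $c\nu$. If $u^d$ is not a continuous element of $\mathcal O$, the second is at least $c\nu$. The constants $c,C>0$ do not depend on $\nu$.*

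*Remark 4.* Condition (6.1) holds for every compactly supported target once $M$ and $K$ are large. Indeed, let

$$\omega(x)=\big(\|u^d\|_\infty-\operatorname{dist}(x,\operatorname{supp}u^d)\big)_+ .$$

Then $\pm\omega\in\mathcal O$ and $|u^d|\le\omega$. Truncation between $-\omega$ and $\omega$ preserves $\mathcal O$ and does not increase the distance to $u^d$. Hence $|w^*|\le\omega$.

The upper bound rests on the following construction. Its first step is a classical device for approximating log-convex functions by sums of exponentials; see [ErKo56] and [AbDo15]. The other two steps turn such a sum into an admissible control.

**Lemma 4.** *Let $w\in\mathcal C$ satisfy $M'=\|w\|_\infty<M$ and $\operatorname{supp}w\subset(a,b)$. For small $\nu$ there is $f\in\mathcal U_{ad}$ such that $S_\nu f-w$ has a primitive bounded by $C\nu$ on $\mathbb R$.*

*Proof.* Choose $K'=[a',b']\subset(a,b)$ containing $\operatorname{supp}w$ in its interior. Put

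$$U=\int_{-\infty}^xw,\qquad\Phi=\frac{x^2}2-U,\qquad\Theta=e^{-U/\varepsilon},\qquad G(x)=\frac{e^{-x^2/(2\varepsilon)}}{\sqrt{2\pi\varepsilon}} .$$

We write $A\asymp B$ when $A/B$ lies between positive constants independent of the point and of small $\varepsilon$.

*Step 1. Supporting lines.* The function $\Phi$ is convex and superlinear. Through each point $(\xi,\Phi(\xi)-\varepsilon)$ pass two supporting lines, one touching the graph on each side of $\xi$. Iterating in both directions, we obtain increasing points $\xi_i$ and supporting lines $\ell_i$, $i\in\mathbb Z$, with increasing slopes $y_i$, such that

$$\{\Phi-\ell_i\le\varepsilon\}=[\xi_i,\xi_{i+1}].$$

Let $t_i\in(\xi_i,\xi_{i+1})$ be a contact point of $\ell_i$. Then $|y_i-t_i|\le M$ and $|\Phi'(x)-y_i|\le|x-t_i|+2M$. Hence $t_{i+1}-t_i\ge\xi_{i+1}-t_i\ge c\varepsilon$. So the intervals cover $\mathbb R$, and at most $C/\varepsilon$ slopes lie in $K$.

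The increasing function $\ell_{i+1}-\ell_i$ equals $\Phi-\ell_i\ge\varepsilon$ at $t_{i+1}$. Likewise, it is at most $-\varepsilon$ at $t_i$. On $[\xi_j,\xi_{j+1}]$ we also have $\Phi-\ell_{j\pm1}\ge\varepsilon$. Summing these inequalities gives $\Phi-\ell_i\ge|i-j|\varepsilon$ on that interval. Therefore

$$\sum_ie^{(\ell_i-\Phi)/\varepsilon}\le3\quad\text{in }\mathbb R.\tag{6.3}$$

*Step 2. A measure $\lambda$ with $G*\lambda\asymp\Theta$.* Define constants $c_i>0$ by

$$c_iG(x-y_i)=e^{(\ell_i(x)-x^2/2)/\varepsilon}=\Theta(x)\,e^{(\ell_i(x)-\Phi(x))/\varepsilon}.$$

Taking $x=y_i$ shows that $c_i\le\sqrt{2\pi\varepsilon}\,\Theta(y_i)$. Let

$$N=\{i:\operatorname{dist}(y_i,K')\le\sqrt{2\varepsilon}\},\qquad\lambda=\sum_{i\in N}c_i\delta_{y_i}+\Theta\,\mathbf 1_{\mathbb R\setminus K'}\,dy .$$

By (6.3), the atoms contribute at most $3\Theta(x)$ to $G*\lambda(x)$. The half-line $(b',\infty)$ contributes at most $\Theta(x)$. This is clear for $x\ge b'$. For $x<b'$ its contribution is at most $\Theta(b')e^{-(x-b')^2/(2\varepsilon)}$, and convexity of $\Phi$ gives $U(x)\le U(b')+(x-b')^2/2$. The other half-line is symmetric, so $G*\lambda\le5\Theta$.

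For $x\notin K'$, the half-line containing $x$ contributes at least $\Theta(x)/2$. For $x\in K'\cap[\xi_j,\xi_{j+1}]$ we have $j\in N$. Indeed, if $y_j>b'$, then

$$\varepsilon\ge(\Phi-\ell_j)(x)\ge(\Phi-\ell_j)(b')=(y_j-b')^2/2,$$

and the case $y_j<a'$ is symmetric. The atom $j$ contributes at least $e^{-1}\Theta(x)$. Thus $G*\lambda\asymp\Theta$.

*Step 3. The constraints.* Let $\kappa(y)=\frac M{2\varepsilon}e^{-M|y|/\varepsilon}$ and $\theta=\kappa*\lambda$. Then $\varepsilon|\theta'|\le M\theta$. Since

$$e^{-M'|z|/\varepsilon}\le\frac{\Theta(x+z)}{\Theta(x)}\le e^{M'|z|/\varepsilon}$$

and $M'<M$, we have $\kappa*\Theta\asymp\Theta$. Hence $G*\theta\asymp\Theta$.

For $y\ge b$, the absolutely continuous part of $\lambda$ contributes to $\theta(y)$ an amount between $\Theta(b)/2$ and $C\Theta(b)$. The bounds on $c_i$ and on the number of slopes show that, for small $\varepsilon$, the atoms contribute at most

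$$C\varepsilon^{-3/2}e^{-(M-M')(b-b')/(2\varepsilon)}\,\Theta(b).$$

So $\theta\asymp\theta(b)$ on $[b,\infty)$. Likewise $\theta\asymp\theta(a)$ on $(-\infty,a]$.

Let $\tilde\theta$ be the continuous function equal to $\theta$ in $K$ and constant on each side of $K$. Then $\tilde\theta\asymp\theta$, so $G*\tilde\theta\asymp\Theta$. The datum $f=-\varepsilon\tilde\theta'/\tilde\theta$ is admissible. By the Cole–Hopf formula,

$$S_\nu f-w=-\varepsilon\,\partial_x\log\frac{G*\tilde\theta}\Theta,$$

and the logarithm is bounded independently of $\varepsilon$. $\square$

*Proof of Theorem 5.* By (6.1), $w^*\in\mathcal C$, so $\min J=\|w^*-u^d\|_2^2$. For every viscous state $u=S_\nu f$,

$$J_\nu(f)-\min J=\|u-w^*\|_2^2+2\langle u^d-w^*,\,w^*-u\rangle.\tag{6.4}$$

The last term is nonnegative because $u\in\mathcal O$. This proves the first inequality in (6.2).

For the second, take $f$ from Lemma 4 with $w=w^*$, and write (6.4) as

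$$\int_{\mathbb R}(u-w^*)(u+w^*-2u^d)\,dx .$$

By (2.3), the integral outside a sufficiently large fixed interval $B$ is $O(\varepsilon)$. In $B$ the second factor is bounded in $BV$ uniformly in $\varepsilon$, since $|u|\le M$ and $u'\le1$. An integration by parts and Lemma 4 show that the integral over $B$ is also $O(\varepsilon)$.

We turn to the lower bounds, with $u=S_\nu f_\nu$. Suppose that $w^*$ has a jump of size $h>0$ at $x_0$. By (2.3), $u$ oscillates by at most $h/4$ in $(x_0-c_1\varepsilon,x_0+c_1\varepsilon)$, for a suitable $c_1>0$. For small $\varepsilon$ we then have $|u-w^*|\ge h/8$ on one half of this interval. Hence $\|u-w^*\|_2^2\ge c\nu$.

Suppose next that $u^d\ne w^*$. By the characterization of the projection,

$$\Lambda:=\langle u^d-w^*,w^*\rangle=\max_{v\in\mathcal O}\langle u^d-w^*,v\rangle .$$

This number is positive, because $\mathcal O$ contains a positive multiple of every test function. By (2.3), $(1+c\varepsilon)u\in\mathcal O$. Therefore

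$$\langle u^d-w^*,\,w^*-u\rangle\ge\Lambda-\frac\Lambda{1+c\varepsilon},$$

and (6.4) is bounded below by a positive multiple of $\nu$. If $u^d$ is not a continuous element of $\mathcal O$, at least one of these two cases occurs. $\square$
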